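# Polylogarithmic iteration bounds for a predictor-corrector interior point method applied to noisy piecewise smooth images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of interior point methods for anisotropic total variation denoising of an image with $m$ pixels. The image is piecewise smooth and the noise is white and Gaussian. The noise level and the regularization weight $\lambda$, in pixel units, are arbitrary but do not depend on $m$. With high probability, the infeasible predictor-corrector method of Pola and Sagastizábal, suitably started, halves its barrier parameter every $O(\log m)$ iterations. Their analysis gives $O(m^{3/2})$, and the classical short-step bound is $O(\sqrt m)$. From a standard starting point, the exact minimizer is obtained after $O(\log^2m)$ iterations. The halving bound also holds for arbitrary images under independent noise of density at most $1/(50\lambda)$. In the Gaussian model, every polygonal path in the wide neighbourhood needs $\Omega(\log m)$ segments, and every polygonal path in the Euclidean neighbourhood needs $\Omega(m^{1/4})$. For some noise-free data, one halving from a central point takes about $m^{1/10}$ iterations or more.

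**Key-words:** infeasible interior points, predictor-corrector methods, image denoising, probabilistic analysis, random field Ising model

## 1 Introduction

Let $V$ be a square grid of $m=N\times N$ pixels, $N\ge2$, and let $z=x^*+\eta$ be an image $x^*$ observed with noise $\eta$. Join neighbouring pixels by oriented edges and set $(Ax)_{jk}=x_j-x_k$. The denoised image $\bar x$ solves

$$\min_{x\in\mathbb R^m}\ \tfrac12\|x-z\|^2+\lambda\|Ax\|_1 .\tag{1}$$

Pola and Sagastizábal [12] solve (1) by an infeasible predictor-corrector method, (PCIP), in a wide neighbourhood of the central path. They prove that $O(m^{3/2}L)$ iterations reduce the barrier parameter from $\mu_0$ to $\mu_\infty$, where $L=1+\log(\mu_0/\mu_\infty)$. They also prove quadratic convergence, assuming strict complementarity.

Such bounds do not explain why these methods are usable on images. Observed iteration counts grow very slowly with the dimension, and wide neighbourhoods, which have the worse classical bounds, perform better. Mizuno, Todd and Ye [10] anticipated $O(L\log m)$ iterations for wide neighbourhoods and $O(m^{1/4}L)$ for their Euclidean predictor-corrector method. Their argument, for linear programs, makes a nonrigorous assumption of fresh randomness at each iteration.

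We prove these predictions for (1), the second up to logarithmic factors, when the only randomness is the noise in the data. Let $Q(i,R)=\{j\in V:\|j-i\|_\infty\le R\}$. We consider two models.

**(G)** The $\eta_j$ are independent $N(0,\sigma^2)$ variables, and $\sigma,\lambda>0$ are arbitrary. The image is *piecewise smooth*: $\|x^*\|_\infty\le M$, and there is a set $Z$ of contour pixels such that, for all $i$ and $R$,

- $|Z\cap Q(i,R)|\le M(R+1)$;
- if $Q(i,R)$ misses $Z$, the oscillation of $x^*$ on it is at most $\varpi(R/N)$, where $\varpi(t)\to0$ as $t\to0$.

This covers the samples of any bounded function that is Lipschitz on each region cut out by finitely many $C^1$ arcs.

**(U)** The $z_j$ are independent, with densities at most $1/(50\lambda)$. This covers any image with uniform noise on an interval of length at least $50\lambda$.

The parameters $\lambda,\sigma,M,\varpi$ do not depend on $N$. In the notation of [12], $\lambda=N/\alpha$, so $\alpha$ is proportional to $N$.

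Our main result, Theorem 13, holds in both models with probability at least $1-1/m$. From any start that is admissible in the sense of Definition 1, (PCIP) needs $O(L\log m)$ iterations, and strict complementarity holds. If $\mu_0$ is polynomial in $m$, the exact solution is found after $O(\log^2m)$ iterations. A short-step variant needs only $O(\log^{3/2}m)$.

The proof has two parts. For every $z$, the dimension in the classical estimates can be replaced by a measure of the largest nearly flat zone of $\bar x$. In both models, the noise makes this measure $O(\log m)$.

Earlier average-case and smoothed bounds for linear programming keep the square root of the dimension [2, 6, 14]. Vladu [16] obtains the exponent $1/3$ for quadratic programs with an M-matrix. The recent method of [8] has logarithmically many outer iterations, but each one solves a nonlinear system. We know of no published polylogarithmic bound on the Newton steps of an interior point method for (1).

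Three of our tools are borrowed. The exponential weights in §3 follow Combes and Thomas [4]; see [13] for related decay estimates in optimization. The link between (1) and minimum cuts is from [3, 7]. In model (G) we use the decay of correlations in the planar random field Ising model, due to Ding and Xia [5] and to Aizenman, Harel and Peled [1].

Section 2 recalls the algorithm. Sections 3 and 4 contain the deterministic and the probabilistic analysis. Section 5 treats the final phase, and §6 gives lower bounds.

Operations and inequalities between vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. Dividing $z$ by $\lambda$, **we take $\lambda=1$ from now on**. The positive constants $c,C$ may change from line to line. They depend only on the model and on the parameters $\nu,B$ below, and in §3 only on $\nu,B$.

## 2 The predictor-corrector algorithm

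The optimality conditions of (1) are

$$\bar x-z+A^T\bar p=0,\qquad |\bar p|\le e,\qquad \bar p\,A\bar x=|A\bar x|.\tag{2}$$

Write $Ax=u-v$ with $u,v\ge0$. Put $y=(u,v)$ and $s=(s_u,s_v)$. Both lie in $\mathbb R^n$, where $n=4N(N-1)\in[m,4m]$. Define the residual

$$r=(r_1,r_2,r_3,r_4)=(x-z+A^Tp,\ \ s_u+p-e,\ \ s_v-p-e,\ \ Ax-u+v).$$

Then (2) is the monotone complementarity problem $r=0$, $ys=0$, $y,s\ge0$. We write $\xi=ys/\mu$.

**Definition 1.** Fix $\nu\in(0,0.1]$ and $B\ge1$. A start $(x^0,p^0,y^0,s^0,\mu_0)$ is *admissible* if

$$\mu_0\ge1,\qquad \nu e\le\xi^0\le\nu^{-1}e,\qquad e\le s^0\le Be,\qquad \|x^0-z\|_\infty,\ \|p^0\|_\infty,\ \|r_4^0\|_\infty\le B.$$

Its *wide neighbourhood* is

$$\mathcal N=\{(x,p,y,s,\mu):\ y,s>0,\ \ 0<\mu\le\mu_0,\ \ r=(\mu/\mu_0)r^0,\ \ \nu e\le\xi\le\nu^{-1}e\}.$$

The *standard start* is

$$x^0=z,\quad p^0=0,\quad s^0=e,\quad u^0=(Az)_++\mu_0e,\quad v^0=(Az)_-+\mu_0e,$$

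with $\mu_0=1+\|Az\|_\infty$. It is feasible and admissible, and remains so for larger $\mu_0$. The infeasible start of [12, §5.1] is admissible whenever it satisfies the bounds on $\xi^0$.

For $f=(f_u,f_v)\in\mathbb R^n$ and $\chi\in\{0,1\}$, the Newton system is

$$\begin{aligned}
&s\,d_y+y\,d_s=\mu f,\qquad d_x+A^Td_p=-\chi r_1,\qquad Ad_x-d_u+d_v=-\chi r_4,\\
&d_{s_u}+d_p=-\chi r_2,\qquad d_{s_v}-d_p=-\chi r_3 .
\end{aligned}\tag{3}$$

**Algorithm (PCIP)**

STEP 0. Choose an admissible start and $\mu_\infty\ge0$.

STEP 1 **(correction)**. Solve (3) with $f=e-\xi$ and $\chi=0$. Keeping $\mu$ fixed, move with stepsize
$$\theta^c=\min\Big\{1,\ \frac{(1-\nu)\mu}{2\|d_yd_s\|_\infty}\Big\}.$$

STEP 2 **(prediction)**. At the new point, solve (3) with $f=-\xi$ and $\chi=1$. A stepsize $\theta$ replaces $\mu$ by $(1-\theta)\mu$. Take the largest stepsize $\theta^a$ that keeps the point in $\mathcal N$. If $d_yd_s=0$, the full step gives a solution and we stop.

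STEP 3. If $\mu>\mu_\infty$, return to Step 1.

This is the algorithm of [12] with its rule Step 3′. Along the correction and the prediction, respectively,

$$\xi(\theta)=(1-\theta)\xi+\theta e+\theta^2\frac{d_yd_s}{\mu},\qquad\quad \xi(\theta)=\xi+\frac{\theta^2}{1-\theta}\,\frac{d_yd_s}{\mu}.\tag{4}$$

We also consider two classical feasible methods. Both use the standard start with $\mu_0=1+C\|Az\|$, so that $\|\xi^0-e\|$ is below a small constant.

- **(SS)**, the short-step method, takes the full step for $f=(1-\theta)e-\xi$ and replaces $\mu$ by $(1-\theta)\mu$, with a fixed $\theta$.
- **(MTY)** alternates a full correction with the longest prediction that keeps $\|\xi-e\|\le1/2$; see [10].

## 3 Complexity in terms of flat zones

In this section $z$ is arbitrary.

**Definition 2.** Let $\delta\in(0,1]$. An edge $jk$ is a *$\delta$-jump* if $|\bar x_j-\bar x_k|>\delta$. Let $\operatorname{dist}_\delta(i,j)$ be the least number of $\delta$-jumps on a path from $i$ to $j$. Set

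$$K_\delta=\max_{i\in V,\ R=0,1,2,\dots}\ \frac{|\{j:\operatorname{dist}_\delta(i,j)\le R\}|}{(R+1)^2}\ \in[1,m].$$

We first bound the points of $\mathcal N$ independently of the dimension. Put $D=u/s_u+v/s_v$.

**Lemma 3.** *At every point of $\mathcal N$:*

*(i) $\|r\|_\infty\le C\mu/\mu_0\le C\min\{1,\mu\}$ and $2e\le s_u+s_v\le2Be$. Moreover, $\|p\|_\infty,\|x-z\|_\infty\le C$ and $\|y\|_\infty,\|A\bar x\|_\infty\le C\mu_0$.*

*(ii) $\|x-\bar x\|_\infty\le C\mu^{1/3}$.*

*(iii) $D\ge c\,(\mu e+(u+v)^2/\mu)$, and $D\ge c\delta^3$ on every $\delta$-jump.*

*Proof.* (i) We have $\|r^0\|_\infty\le5B$, and $s_u+s_v=2e+r_2+r_3$ is a convex combination of $2e$ and $s_u^0+s_v^0$. This bounds $p=e-s_u+r_2$, and then $x-z=r_1-A^Tp$. Since $y^0\le(\mu_0/\nu)e$, the entries of $Az$, $Ax$ and $A\bar x$ are $O(\mu_0)$. On each edge one of $s_u,s_v$ is at least 1, so $\min\{u,v\}\le\mu/\nu$. Together with $u-v=Ax-r_4$, this bounds $y$.

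(ii) We may assume $\mu\le1$. Put $w=x-\bar x$ and $\pi=p-\bar p$, so that $w+A^T\pi=r_1$. On each edge, (i) and (2) give

$$u\pi\ge u(r_2-s_u)\ge-C\mu,\qquad -v\pi\ge v(r_3-s_v)\ge-C\mu,\qquad -(A\bar x)\pi\ge|A\bar x|(1-|p|)\ge-C\mu .$$

Hence $(Aw)\pi\ge-C\mu$ on each edge.

Fix a pixel $i$. Let $t=\sqrt\mu$ and $T_j=\exp(w_j/t-t\|j-i\|_1)$. Then $(AT)_{jk}=\tilde T_{jk}\,((Aw)_{jk}/t\pm t)$, where the logarithmic mean $\tilde T_{jk}$ lies in $[0,(T_j+T_k)/2]$. Therefore

$$T^Tw=T^Tr_1-\pi^TAT\le a\sum_jT_j,\qquad\text{with } a=Ct .$$

Since $\zeta\exp(-\zeta)\le1$ for all real $\zeta$, we have $T_j(a-w_j)\le t\exp(a/t-t\|j-i\|_1)$. Thus

$$(w_i-a)\exp(w_i/t)\le\sum_{j\ne i}T_j(a-w_j)\le t\exp(a/t)(1+2/t)^2 .$$

So $w_i\le a+t+2t\log(1+2/t)\le C\mu^{1/3}$. The same argument applies to $(-w,-\pi)$.

(iii) We have $u/s_u\ge\nu u^2/\mu$ and $u/s_u\ge\nu\mu/(2B)^2$, and likewise for $v$. This gives the first bound. It also gives the second when $\mu\ge c_1\delta^3$. If $\mu<c_1\delta^3$ with $c_1$ small, then (ii) gives $u+v\ge\delta/2$ on a $\delta$-jump, so $D\ge c$ there. □

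**Analysis of the Newton system.** Scale the directions by $\bar d_y=\sqrt{s/(\mu y)}\,d_y$ and $\bar d_s=\sqrt{y/(\mu s)}\,d_s$. Then

$$\bar d_y+\bar d_s=f/\sqrt\xi,\qquad \bar d_y\bar d_s=d_yd_s/\mu .\tag{5}$$

For positive pixel weights $\omega$, put $\omega_{jk}=(\omega_j+\omega_k)/2$ and $\|f\|_\omega^2=\sum_{jk}\omega_{jk}(f_u^2+f_v^2)_{jk}$. Note that $\sum_j\omega_j\le\|e\|_\omega^2\le4\sum_j\omega_j$.

**Lemma 4.** *At a point of $\mathcal N$, suppose that $|\omega_j-\omega_k|\le\frac12\sqrt{D_{jk}}\,\min\{\omega_j,\omega_k\}$ on every edge. Then the solution of (3) satisfies*

$$\|\bar d_y\|_\omega+\|\bar d_s\|_\omega+\Big(\frac1\mu\sum_{jk}\omega_{jk}(Dd_p^2)_{jk}\Big)^{1/2}\le C\big(\|f\|_\omega+\chi\|e\|_\omega\big).$$

*Proof.* Eliminating $d_y$ and $d_s$ gives $Ad_x=Dd_p+h$, where

$$h=\frac{\mu f_u+\chi ur_2}{s_u}-\frac{\mu f_v+\chi vr_3}{s_v}-\chi r_4 .\tag{6}$$

Both $\mu/s_u$ and $\mu/s_v$ are at most $\sqrt{\mu D/\nu}$. By Lemma 3, the entries of $ur_2$, $vr_3$, $r_4$ and $r_1^2$ are $O(\mu)$, and $D\ge c\mu e$. Hence $|h|\le C\sqrt{\mu D}\,(|f_u|+|f_v|+\chi e)$.

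Let $E=\sum_j\omega_jd_{x,j}^2+\sum_{jk}\omega_{jk}(Dd_p^2)_{jk}$. Take the scalar product of $d_x+A^Td_p=-\chi r_1$ with $\omega d_x$:

$$E=-\chi\sum_j\omega_j(r_1d_x)_j-\sum_{jk}\omega_{jk}(hd_p)_{jk}-\sum_{jk}(\omega_j-\omega_k)\,d_{p,jk}\,\frac{d_{x,j}+d_{x,k}}2 .$$

Each term of the last sum is bounded in absolute value by

$$\tfrac14\min\{\omega_j,\omega_k\}\Big[(Dd_p^2)_{jk}+\tfrac12(d_{x,j}^2+d_{x,k}^2)\Big].$$

A pixel has at most four neighbours, so this sum is at most $E/2$ in absolute value. The Cauchy–Schwarz inequality for the other two sums yields $\sqrt{E/\mu}\le C(\|f\|_\omega+\chi\|e\|_\omega)$.

Finally, both components of $\bar d_s$ on an edge are bounded by $\sqrt{D/\mu}\,|d_p|+C\chi$. Equation (5) then bounds $\bar d_y$. □

By Lemma 3(iii), there is $\kappa=c\delta^{3/2}\le1$ such that $\sqrt D\ge2\kappa$ on every $\delta$-jump, throughout $\mathcal N$. For each pixel $i$, consider the weights

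$$\omega^i_j=(1+\kappa)^{-\operatorname{dist}_\delta(i,j)} .$$

They change by a factor of at most $1+\kappa$ across a $\delta$-jump, and do not change across other edges. So they satisfy the hypothesis of Lemma 4. With $q=1/(1+\kappa)$, summation by parts gives

$$\sum_j\omega^i_j\le K_\delta(1-q)\sum_{R\ge0}(R+1)^2q^R\le8K_\delta/\kappa^2 .$$

Define $\|f\|_*=\max_i\|f\|_{\omega^i}$. Then $\|f\|_\infty/\sqrt2\le\|f\|_*\le\|f\|$, and Lemma 4 gives

$$\|\bar d_y\|_*+\|\bar d_s\|_*\le C(\|f\|_*+\chi\|e\|_*).\tag{7}$$

Both directions of (PCIP) have $\|f\|_\infty\le1/\nu$. Setting $\Gamma=C\delta^{-3}K_\delta\ge1$ with $C$ large enough, we obtain for both

$$\|e\|_*^2\le\Gamma,\qquad\|\bar d_y\|_\infty^2,\ \|\bar d_s\|_\infty^2\le\Gamma,\qquad\|d_yd_s\|_\infty\le\Gamma\mu .\tag{8}$$

**Analysis of the steps.** We can now bound the stepsizes.

**Theorem 5.** *For every $z$ and every $\delta\in(0,1]$, with $\Gamma=C\delta^{-3}K_\delta$:*

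*(i) Every iteration of (PCIP) from a point of $\mathcal N$ stays in $\mathcal N$ or ends at a solution. If $d_y,d_s$ is its prediction direction, then*
$$\theta^a\ge\frac1{3\Gamma},\qquad 1-\theta^a\le5\Gamma\,\frac{\|d_yd_s\|_\infty}{\mu}.$$

*(ii) (SS) stays in $\mathcal N$ whenever $\theta\le c/\sqrt\Gamma$.*

*(iii) Every prediction of (MTY) has stepsize at least $c\,(m\Gamma)^{-1/4}$.*

*Proof.* In each case we keep $\xi$ positive along the whole step. Positivity of $y$ and $s$ then follows by continuity.

(i) By (4), for $\theta\le\theta^c$ the entries of $\xi(\theta)$ lie in $[\nu,1/\nu]$, at distance at least $\theta(1-\nu)/2$ from both ends. At $\theta^c$, this distance is at least $(1-\nu)^2/(4\Gamma)\ge1/(5\Gamma)$, by (8). So the prediction accepts every $\theta\in[0,1)$ with

$$\frac{\theta^2}{1-\theta}\,\frac{\|d_yd_s\|_\infty}\mu\le\frac1{5\Gamma}.$$

This gives the second bound. By (8), $\theta=1/(3\Gamma)$ is accepted.

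(ii) Let $b$ be a small constant, and suppose $\|\xi-e\|_*\le b$ and $\theta\le b/\sqrt\Gamma$. Then $\|f\|_*\le2b$, and (7) gives $\|\bar d_y\bar d_s\|_*\le\|\bar d_y\|_\infty\|\bar d_s\|_*\le Cb^2$. At a fraction $t$ of the step, the products are $\mu[(1-t)\xi+t(1-\theta)e+t^2\bar d_y\bar d_s]$, so the step stays in $\mathcal N$. At its end, $\|\xi-e\|_*\le Cb^2/(1-\theta)\le b$.

(iii) Feasible directions satisfy $d_y^Td_s=\|d_x\|^2\ge0$. Mizuno's lemma [9] states that $\|ab\|\le\|a+b\|^2/\sqrt8$ when $a^Tb\ge0$. With (4) and (5), it shows that the correction keeps $\|\xi-e\|\le1/2$ and ends with $\|\xi-e\|\le1/4$. For the prediction, (8) and Lemma 4 with $\omega=e$ give $\|\bar d_y\bar d_s\|\le C\sqrt{\Gamma m}$. The claim follows from (4). □

## 4 Flat zones of a noisy image

We now show that $K_\delta=O(\log m)$ for a fixed $\delta$.

For $\Lambda\subset V$, let $P_\Lambda(z)$ be the solution of (1) on the subgraph induced by $\Lambda$. Its *flat zones* are the connected components of $\Lambda$ for the edges with $A\bar x=0$. A *cell* is the set of all $z$ that give one sign pattern of $A\bar x$.

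**Lemma 6.** *Write $\bar x=P_\Lambda(z)$.*

*(i) Cells are convex. On a cell, $\bar x_j$ is a constant plus the mean of $z$ over the flat zone of $j$.*

*(ii) $P_\Lambda$ is order preserving, and $\bar x_i$ increases with $z_i$ at rate at least $1/|\Lambda|$.*

*(iii) Along a line parallel to a coordinate axis, the cell is locally constant except at $2|\Lambda|$ points at most.*

*Proof.* (i) By (2), a cell is the image of a convex set of pairs $(\bar x,\bar p)$ under $(\bar x,\bar p)\mapsto\bar x+A^T\bar p$. Summing (2) over a flat zone gives the formula.

(ii) The proximal map $P_\Lambda$ is continuous, and the cells cut any line into finitely many intervals. When $z_i$ increases within a cell, the zone of $i$ rises as a block and the other pixels do not move.

(iii) By the same description, $\bar x_i-\bar x_j$ is nondecreasing in $z_i$. It therefore vanishes on an interval, possibly empty, and $\bar x_j$ is locally constant outside that interval. These intervals have at most $2|\Lambda|$ endpoints in total. Between consecutive endpoints, each $\bar x_j$ either equals $\bar x_i$, or is constant and never equals $\bar x_i$. So no sign changes there. □

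Let $n_j$ be the number of neighbours of $j\in\Lambda$ in $V\setminus\Lambda$. A *local solution* on $\Lambda$ is a vector $P_\Lambda(z+b)$ with $|b_j|\le n_j$. By (2), local solutions are within 4 of $z$, and restricting $\bar x$ or a local solution to a smaller set gives a local solution. By Lemma 6(ii), they all lie between the two solutions $x^-$ and $x^+$ obtained for $b_j=-n_j$ and $b_j=n_j$.

We call $j$ *undecided in $\Lambda$ at level $t$* if $x_j^-\le t<x_j^+$. It is then undecided in every smaller set that contains it.

By (2), the set $\{x^\pm>t\}$ minimizes

$$\|A\mathbf 1_S\|_1-\sum_{j\in S}(z_j-t\pm n_j)\qquad\text{over }S\subset\Lambda,$$

where $A$ is restricted to the edges of $\Lambda$. Indeed, this quantity is at least $-\sum_j(x_j^\pm-t)_+$, with equality for that set. So $\{x^\pm>t\}$ is the set of plus spins in the Ising ground state with coupling 1, field $z-t$ and boundary condition $\pm$. This ground state is almost surely unique.

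The zero-temperature case of [1, Theorem 1.1] therefore takes the following form. It is stated there for $\ell_1$ balls, and passes to squares by the monotonicity just noted. The centred case is [5, Theorem 2.1].

**Theorem A** ([1, 5]). *Let $\Lambda=Q(j,R)$ contain no pixel of the border of $V$. Let $z$ have independent $N(a,\sigma^2)$ entries on $\Lambda$. Then $j$ is undecided in $\Lambda$ at level $t$ with probability at most $C\exp(-cR)$. The constants depend on $\sigma$, but not on $a$ or $t$.*

This concerns one level and a constant image. We must handle the contours, and then all levels at once.

The *ring* of radius $R$ around $i$ is $\{j\in V:\|j-i\|_\infty=R\}$. An *$\ell$-block* is a square of the partition of $V$ into $\ell\times\ell$ squares, truncated at the border if necessary. Each block is labelled by its lower left pixel. Put $\varepsilon_0=100^{-98}$.

**Lemma 7.** *Suppose that the $\ell$-block with label $i$ is "bad" with probability at most $\varepsilon_0$, and that this event depends only on $z$ in $Q(i,3\ell)$. Then, with probability at least $1-2^{-k}$, a given block lies in no connected set of $k$ blocks of which at least half are bad.*

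*Proof.* There are at most $16^k$ such connected sets, each with $2^k$ subsets. Among $k/2$ blocks, at least $k/98$ have positions congruent modulo 7, and their events are independent. Finally, $32^k\varepsilon_0^{k/98}\le2^{-k}$. □

**Lemma 8** (one level). *Under (G) there are $\ell_1$ and $\delta_1\in(0,1]$ such that, for all large $N$ and all $i,t$, the following event $F(i,t)$ has probability at most $\varepsilon_0$: some local solution on $Q(i,3\ell_1)$ comes within $\delta_1$ of $t$ on every ring around $i$ of radius between $\ell_1$ and $2\ell_1$.*

*Proof.* Let $\ell$ be large, $\Lambda=Q(i,3\ell)$ and $a=\lceil\log^2\ell\rceil$. Add the border of $V$ to $Z$. Let $W$ be the set of pixels of $\Lambda$ within distance $a$ of $Z$, so that $|W|\le C\ell a^2$.

*Away from the contours.* Let $j\in Q(i,3\ell-a)\setminus W$. The law of $z$ on $Q(j,a)$ is within $Ca\,\varpi(a/N)$, in total variation, of a law covered by Theorem A. Let $\mathcal G$ be the event that no such $j$ is undecided in $\Lambda$ at level $t$. For large $\ell$ and $N\ge N_0(\ell)$,

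$$\mathbb P(\mathcal G^c)\le C\ell^2\big(\exp(-ca)+a\,\varpi(a/N)\big)\le1/\ell .$$

*Near the contours.* We perturb the data on $W$ alone, adapting [5, Lemma 2.4]. Put $\Delta=20(\log\ell)/\ell$. Let $x'$ be the lower solution $x^-$ for the data $z+\Delta\mathbf 1_W$, and let

$$S=\{k\in\Lambda:\ x'_k\le t<x_k^+\}.$$

Since $x'\ge x^-$, all pixels of $S$ are undecided. We claim that, on $\mathcal G$, the set $S$ misses $Q(i,2\ell)$.

Suppose that $j$ lies in both, and put $S_R=S\cap Q(j,R)$ for $R\le\ell/2$. On $\mathcal G$ we have $S_R\subset W$. Let $p,p'$ be the multipliers of $x^+,x'$, with the convention $p_{lk}=-p_{kl}$. Subtract the two optimality conditions and sum over $S_R$:

$$\Delta|S_R|\le\sum_{k\in S_R}(x_k^+-x_k'+\Delta)=\sum_{k\in S_R,\ l\notin S_R}(p'_{kl}-p_{kl}).$$

If $l\notin S$, then either $x_l^+\le t<x_k^+$ and $p_{kl}=1$, or $x_l'>t\ge x_k'$ and $p'_{kl}=-1$. In both cases the term is nonpositive. There are at most $|S_{R+1}\setminus S_R|$ other terms, each at most 2. Hence $|S_{R+1}|\ge(1+\Delta/2)|S_R|$. It follows that $(1+\Delta/2)^{\lfloor\ell/2\rfloor}\le(\ell+1)^2$, which is false for large $\ell$. The claim is proved.

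The laws of $z$ and $z+\Delta\mathbf 1_W$ differ by at most $\Delta\sqrt{|W|}/\sigma$ in total variation. So, for $j\in Q(i,2\ell)$,

$$\mathbb P(x_j^+>t)\le\mathbb P(x'_j>t)+1/\ell\le\mathbb P(x_j^->t)+Ca\,\ell^{-1/2}\log\ell .$$

The last term bounds the probability that $j$ is undecided.

Some ring of radius between $\ell$ and $2\ell$ contains at most $Ca^2$ pixels of $W$. It contains an undecided pixel with probability at most $1/\ell+Ca^3\ell^{-1/2}\log\ell$. Fix $\ell=\ell_1$ so that this is at most $\varepsilon_0/2$.

By Lemma 6(ii), each $x_j^\pm$ has density at most $|\Lambda|/\sigma$. So, for small $\delta_1$, none of them is within $\delta_1$ of $t$, except with probability $\varepsilon_0/2$. Outside these two events, each pixel of the ring has $x_j^->t+\delta_1$ or $x_j^+<t-\delta_1$. □

**Lemma 9** (all levels). *Under (G) or (U) there are $\ell$ and $\delta\in(0,1]$ such that, for all large $N$ and all $i$, the following event $H(i)$ has probability at most $\varepsilon_0$: some local solution on $Q(i,3\ell)$ has increments at most $\delta$ in absolute value along a path in $Q(i,2\ell)$ joining the rings of radii $\ell$ and $2\ell$.*

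*Proof.* We may take the path self-avoiding. It has at least $\ell$ edges.

Under (U), take $\delta=1/4$. Consecutive values of $z$ along the path differ by at most $8.25$. Exposing them in order gives $\mathbb P(H(i))\le C\ell\,3^\ell(16.5/50)^\ell$, which tends to 0.

Under (G), take $\ell\ge10\ell_1$ and $\delta=\delta_1/(2(4\ell+1)^2)$. Along the path the local solution oscillates by at most $\delta_1/2$. So it stays within $\delta_1$ of some $t\in\delta_1\mathbb Z$. We have $|t|\le\ell$ unless $|z|$ exceeds $\ell-5$ somewhere in $Q(i,3\ell)$, an event whose probability tends to 0 as $\ell\to\infty$.

The path meets a connected set of at least $\ell/\ell_1$ of the $\ell_1$-blocks. Its diameter exceeds $4\ell_1$, so $F(i',t)$ occurs for the label $i'$ of each of them. Apply Lemma 7 and sum over $t$ and the first block. This bounds the remaining probability by $C\ell^3\delta_1^{-1}2^{-\ell/\ell_1}$, which tends to 0. □

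**Theorem 10.** *Under (G) or (U) there is $\delta\in(0,1]$, independent of $N$, such that $K_\delta\le C\log m$ with probability at least $1-1/(4m)$.*

*Proof.* Since $K_\delta\le m$, we may assume $N$ large. Take $\ell,\delta$ from Lemma 9, and call the $\ell$-block with label $i$ bad if $H(i)$ occurs. Put $k_0=\lceil2\log_2m\rceil+3$. By Lemma 7, with probability at least $1-1/(4m)$, every connected set of at least $k_0$ blocks has fewer than half of its blocks bad. Assume this event.

Fix $i$ and $R$. Put $U=\{j:\operatorname{dist}_\delta(i,j)\le R\}$ and $\varrho=100\ell(R+1)$. Choose a maximal family $j_1,\dots,j_q\in U$ with mutual $\ell_\infty$ distances greater than $2\varrho$. Then $|U|\le q(4\varrho+1)^2$, so it suffices to prove $q\le k_0$.

Suppose $q\ge2$. Join $i$ to each $j_l$ by a path with at most $R$ $\delta$-jumps. Let $\mathcal T$ be the union of these paths, and let $k$ be the number of blocks it meets. Inside each square $Q(j_l,\varrho/2)$, it meets at least $\varrho/(2\ell)$ blocks, and these are different for different $l$. Thus $k\ge50q(R+1)$.

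The diameter of $\mathcal T$ exceeds $4\ell$. Hence, if it meets a block with label $i'$ that is not bad, it has a $\delta$-jump in $Q(i',2\ell)$. An edge lies in at most 25 such squares. So at most $25qR\le k/2$ of the $k$ blocks are not bad. This forces $k<k_0$, and hence $q<k_0$. □

## 5 Asymptotic rate of convergence and exact termination

We first prove strict complementarity, with a polynomial margin.

**Lemma 11.** *Under (G) or (U), with probability at least $1-1/(4m)$, some solution satisfies $\bar y+\bar s\ge cm^{-4}e$.*

*Proof.* Let $\phi\ge1$ bound the densities of the $z_j$, and put $t=1/(16\phi m^3)$. Consider the $2m$ points obtained by moving one coordinate of $z$ by $\pm t$. By Lemma 6(iii), they all lie in the cell of $z$, except with probability $m\cdot2m\cdot2t\phi=1/(4m)$. By convexity, the cell then contains the $\ell_1$ ball of radius $t$ around $z$.

Suppose $\bar x_j>\bar x_k$ on an edge. Lowering $z_j$ by $t$ reduces this difference by at least $t/m$ and leaves it positive. So every nonzero entry of $|A\bar x|$ exceeds $t/m$.

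Write $\bar p=p^J+p^F$, where $p^F$ is the part on the edges with $A\bar x=0$. Put $\varepsilon=t/n$. The point $z+\varepsilon A^Tp^F$ is in the same cell and has the same zone means, so it has the same solution $\bar x$. Its multiplier has the form $p^J+p'$, where $p'$ is supported on those same edges, $|p'|\le e$ and $A^Tp'=(1+\varepsilon)A^Tp^F$. Thus $p^J+p'/(1+\varepsilon)$ is a multiplier for $z$. Both its slacks are at least $\varepsilon/2$ on those edges. □

The next lemma is a quantitative form of the classical termination arguments [14, 17].

**Lemma 12.** *Assume the conclusion of Lemma 11. At any point of $\mathcal N$ with $\mu\le cm^{-15}$, the solution $\bar x$ can be computed exactly in $O(m)$ operations, and the prediction direction satisfies $\|d_yd_s\|_\infty\le Cm^{15}\mu^2$.*

*Proof.* With $w=x-\bar x$ and $\pi=p-\bar p$, Lemma 3(i) gives

$$(y-\bar y)^T(s-\bar s)=\|w\|^2-w^Tr_1+(u-\bar u)^Tr_2+(v-\bar v)^Tr_3+\pi^Tr_4\ge-Cm\mu .$$

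Hence $\bar s^Ty+\bar y^Ts\le Cm\mu$. In each pair $(y_k,s_k)$, the variable that vanishes at the solution is therefore at most $Cm^5\mu$, and the other is at least $cm^{-5}$. Comparing the two reveals the signs of $A\bar x$. Summing (2) over each flat zone then gives $\bar x$.

Next we find a solution close to the current point. Inside the zones, $|Aw|\le Cm^5\mu$. Between zones, $|\pi|\le Cm^5\mu$. Summing $w+A^T\pi=r_1$ over each zone gives $\|w\|_\infty\le Cm^6\mu$.

Let $\tilde p$ equal $p$ inside the zones and $\bar p$ between them. The vector $\bar x-z+A^T\tilde p$ has entries $O(m^6\mu)$ and zero sum on each zone. We cancel it by changing $\tilde p$ by $O(m^7\mu)$ along spanning trees of the zones. The slacks there were at least $cm^{-5}$, so they stay positive. We obtain a solution whose difference $\Delta$ from the current point satisfies $\|\Delta_y\|_\infty,\|\Delta_s\|_\infty\le Cm^7\mu$.

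Because $(y+\Delta_y)(s+\Delta_s)=0$, the vector $d-\Delta$ solves (3) with $\chi=0$ and $f=\Delta_y\Delta_s/\mu$. Here $\|f\|\le Cm^{15}\mu$. Lemma 4 with $\omega=e$ gives, after undoing the scaling,

$$|d_y-\Delta_y|\le Cm^{15}\mu\,y,\qquad|d_s-\Delta_s|\le Cm^{15}\mu\,s .$$

If $\bar y_k=0$, then $\Delta_{y,k}=-y_k$ and $|\Delta_{s,k}|\le Cm^{12}\mu s_k$. Thus $|d_{y,k}|\le Cy_k$ and $|d_{s,k}|\le Cm^{15}\mu s_k$. If $\bar y_k>0$, the same holds with $y$ and $s$ exchanged. Since $y_ks_k\le\mu/\nu$, the bound follows. □

We can now collect the upper bounds.

**Theorem 13.** *Assume (G) or (U), with parameters independent of $N$. With probability at least $1-1/m$, the following statements hold, (i) and (ii) for every admissible start.*

*(i) Every iteration of (PCIP) satisfies $\mu_{k+1}\le(1-c/\log m)\,\mu_k$. For $0<\mu_\infty\le\mu_0$, the algorithm stops after $O(L\log m)$ iterations.*

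*(ii) A strictly complementary solution exists, and $\mu_{k+1}\le Cm^{16}\mu_k^2$. With $\mu_\infty=0$, the exact minimizer is obtained after $O(\log m\,\log(m\mu_0))$ iterations. Under (G), from the standard start, this is $O(\log^2m)$.*

*(iii) (SS) with $\theta=c/\sqrt{\log m}$ needs $O(L\sqrt{\log m})$ steps. Under (G), it yields the exact minimizer after $O(\log^{3/2}m)$ steps.*

*(iv) (MTY) needs $O((m\log m)^{1/4}L)$ iterations.*

*Proof.* Assume the events of Theorem 10 and Lemma 11. Under (G), assume also $\|z\|_\infty\le C\sqrt{\log m}$, which fails with probability at most $1/(4m)$. Then $\Gamma\le C\log m$, and Theorem 5 gives all the linear rates. Lemma 12 gives the exact solution once $\mu\le cm^{-15}$. In that range, the quadratic bound follows from Lemma 12 and Theorem 5(i). For larger $\mu_k$ it follows from $\mu_{k+1}\le\mu_k$. □

## 6 Lower bounds

**Noisy images.** A *polygonal path* is a continuous piecewise linear path in the variables $(x,p,y,s,\mu)$. The three algorithms trace such paths in $\mathcal N$. We use nearly degenerate edges, in the spirit of Monteiro and Wright [11].

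Call an edge $jk$ away from the border a *$g$-pair* if $|z_j-z_k-2|\le g$ and both $z_j$ and $z_k$ exceed the values of $z$ at their six other neighbours by a large constant $C_0$.

**Lemma 14.** *At any point of $\mathcal N$ with $g^2\le\mu\le c$, a $g$-pair satisfies $c\sqrt\mu\le u,s_u\le C\sqrt\mu$ and $v\le C\mu$.*

*Proof.* By Lemma 3(i) and the choice of $C_0$, on each of the six outer edges the variable measuring the outward drop is at least 1. So its slack is $O(\mu)$, and the outward multiplier is $1+O(\mu)$. Hence $x_j=z_j-3-p+O(\mu)$ and $x_k=z_k-3+p+O(\mu)$. This gives $u-v=2s_u+O(\sqrt\mu)$.

If $s_u\ge1$, then $u\ge1$, contradicting $us_u\le\mu/\nu$. So $s_v\ge1$ and $v\le\mu/\nu$. Now $u=2s_u+O(\sqrt\mu)$ and $\nu\mu\le us_u\le\mu/\nu$ give the result. □

**Theorem 15.** *Assume (G), with $N$ large. With probability at least $1-1/m$, every polygonal path in $\mathcal N$ that goes from $\mu\ge1$ to $\mu\le1/m$ has*

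*(i) at least $c\log m$ segments;*

*(ii) at least $cm^{1/4}$ segments, if it is feasible and satisfies $\|\xi-e\|\le1/2$ throughout, as the path of (MTY) does.*

*Proof.* The grid contains $cm$ disjoint groups formed by an edge and its six neighbours. For $g\le1$, they are $g$-pairs independently, each with probability at least $cg$. So, except with probability $C\exp(-c\sqrt m)$, there is an $m^{-1/2}$-pair, and for any one fixed $g$ there are at least $c_gm$ $g$-pairs.

(i) Take a segment, or part of one, whose ends have parameters $1/m\le\mu_b<\mu_a\le c$. Consider its point with weight $t=\sqrt{\mu_b/\mu_a}$ on the end $\mu_a$. There $\mu\ge\sqrt{\mu_a\mu_b}$. On the $m^{-1/2}$-pair, Lemma 14 at the two ends gives $u,s_u\le2C\sqrt{\mu_b}$ at that point. Since $us_u\ge\nu\mu$, the ratio $\mu_a/\mu_b$ is bounded. This proves (i).

(ii) By Lemma 14, we can fix constants $\mu_b<\mu_a<1$ such that, on every $\sqrt{\mu_b}$-pair, $Ax=u-v$ differs by a positive constant between these two parameter values. Take the part of the path that ends at its first point with $\mu=\mu_b$ and begins at the last earlier point with $\mu=\mu_a$. Along it, $x$ moves by at least $c\sqrt m$.

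On a segment of this part, with increment $\Delta$, the function $ys-\mu e$ is quadratic and has norm at most $1/2$. Its values at the ends and the midpoint give $\|\Delta_y\Delta_s\|\le4$. By feasibility, $\|\Delta_x\|^2=\Delta_y^T\Delta_s\le4\sqrt n$. So at least $cm^{1/4}$ segments are needed. □

**Noise-free data.** The grid structure alone does not imply the stepsize bound of Theorem 13(i). Like the long-step lower bounds for linear programming [15], the next result forces many short steps within one halving.

**Theorem 16.** *For every large even $N$, there are data with $\|z\|_\infty\le6$ and a feasible point with $\xi=e$ such that, started there, (PCIP) does not reduce $\mu$ by more than half in $\lfloor m^{1/10}\rfloor$ iterations.*

*Proof.* Put

$$\varepsilon=N^{-1/5},\qquad\mu^\circ=N^{-5/2},\qquad\beta=N^2\mu^\circ/6,\qquad\alpha_i=\varepsilon/4+(i-1)/N\quad(1\le i\le N).$$

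*The data.* Orient the horizontal edges of each row from left to right, and number them $1,\dots,N-1$. Call edge $N/2$ the *middle* edge, and the others *ordinary*. A feasible point with $\xi=e$ and parameter $\mu^\circ$ is characterized by $z=x+A^Tp$, $|p|<e$ and

$$Ax=2\mu^\circ p/(e-p^2).\tag{9}$$

Set $p^\circ=1/2$ on the ordinary edges, and $p^\circ=1-\beta\alpha_i$ on the middle edge of row $i$. Then (9) fixes $x^\circ$ in each row up to a constant, with oscillation $o(1)$. Let the row means be alternately 0 and 1. Define $p^\circ$ on the vertical edges by (9), and put $z=x^\circ+A^Tp^\circ$. The resulting point lies in the neighbourhood $\mathcal N$ of the standard start.

*The rows almost decouple.* For $\mu\le\mu^\circ$, Lemma 3(ii) gives $\|x-x^\circ\|_\infty=o(1)$. So the vertical differences keep their signs and are at least $1/2$ in absolute value. On vertical edges, therefore, $|p-p^\circ|\le C\mu^\circ$ and $D\ge c/\mu^\circ$. By Lemma 4 with $\omega=e$, the sum of $|d_p|$ over the vertical edges of one row is at most $C\mu^\circ N^{3/2}=C/N$.

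Now sum $d_x+A^Td_p=0$ along a row. For its horizontal edges,

$$d_{p,l}=-\sum_kG_{lk}\,(d_u-d_v)_k+O(1/N),\qquad G_{lk}=\min\{l,k\}-\frac{lk}N .\tag{10}$$

Here $0\le G_{lk}\le N/4$ and $\sum_kG_{N/2,k}=N^2/8$. Formula (10) also holds for the difference between the current point and the initial one.

*The induction.* Put $\tau=1-\mu/\mu^\circ$, and call row $i$ *alive* if $\alpha_i-\tau\ge\varepsilon/4$. We prove two claims for the first $\lfloor1/\varepsilon\rfloor$ iterations.

- (a) Each prediction increases $\tau$ by at most $\varepsilon/2$. In particular $\tau\le1/2$, which is the assertion of the theorem.
- (b) After $k$ steps, counting corrections and predictions, the ordinary edges of alive rows satisfy $|p-1/2|,\ |\xi-1|\le C_1k\beta$.

Assume the claims up to the current point, and consider an alive row. Since $k\beta=O(N^{-3/10})=o(\varepsilon)$, its ordinary edges have $u-v=\frac43\mu\,(1+o(\varepsilon))$. Also $N\mu^\circ/(\varepsilon\beta)=O(N^{-4/5})=o(\varepsilon\beta)$. So (10), applied to the difference from the initial point, gives on the middle edge

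$$s_u=\beta\,(\alpha_i-\tau+o(\varepsilon))+\tfrac N4(u-v).$$

If $s_u\ge1$, then $u\le\mu/\nu$ and this formula is violated. Hence $s_v\ge1$ and $v\le C\mu^\circ$. The formula now gives $s_u\ge\varepsilon\beta/5$, so $u\le C\mu^\circ/(\varepsilon\beta)$. Therefore

$$s_u=\beta\,(\alpha_i-\tau+o(\varepsilon)).\tag{11}$$

For either direction, $d_u-d_v=Dd_p+h$, with $h$ as in (6). On the ordinary edges, $D,|h|\le C\mu^\circ$. On the middle edge, $ND=O(N^{-1/10})$ and $N|h|=o(\beta)$. Let $P$ be the maximum of $|d_p|$ over the horizontal edges of the row. Then (10) gives $P\le C\beta+o(1)P$.

So $P\le C\beta$, and $|d_yd_s|\le C\beta\mu$ on the ordinary edges. For large $N$, these constants do not depend on $C_1$.

For the prediction, $h=-(u-v)$. On the middle edge, (10) then gives

$$d_{s_u}=-d_p=-\beta\,\frac\mu{\mu^\circ}\,(1+o(1)).$$

Some alive row has $\alpha_i-\tau\le\varepsilon/4+1/N$. Its slack (11) must stay nonnegative, so $\theta^a\mu/\mu^\circ\le\varepsilon/2$. This proves (a), and also $\theta^a\le\varepsilon$. By (4), either step increases $|p-1/2|$ and $|\xi-1|$ by at most $C\beta$ on the ordinary edges. This proves (b) for a suitable $C_1$. □

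## 7 Concluding remarks

For total variation denoising, the iteration count of (PCIP) is controlled by the nearly flat zones of the solution. In model (G), this gives $O(\log^2m)$ iterations in the wide neighbourhood, while on the same data the Euclidean neighbourhood requires at least $cm^{1/4}$.

The results have limits. The constants depend on $\lambda/\sigma$ through Theorem A and are not explicit, and we do not treat a weight $\lambda$ that grows with $N$. The uniform noise used in [12] is covered only in the weakly regularized range (U). Theorem 16 starts from a central point rather than from the standard start. Finally, under (G) we place the number of iterations of (PCIP) from the standard start to $\mu\le1/m$ between $c\log m$ and $C\log^2m$, without determining its order.
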